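# On easily testable hypotheses in convex sets

Claude

*Autonomous unpublished manuscript*

**AMS subject classification:** 62G10, 62C20, 52A07.

**Keywords:** rate of distinguishability, internal point, signal detection, goodness of fit.

**Abstract.** A point of a closed bounded convex set $U\subset\mathbb L_2$ is tested against the points of $U$ outside a small ball around it. Internal points are the hardest hypotheses. We ask whether easier ones must exist, and how much easier. If the rate of distinguishability at an internal point is $\varepsilon^a$, $0<a<1$, then a dense set of hypotheses can be tested at the rate $\varepsilon^{1/(2-a)}$, up to a logarithmic factor. The exponent is optimal in Gaussian white noise, for densities and for Poisson intensities. In white noise, a logarithmic factor is unavoidable for a fixed hypothesis. At each single noise level, some hypothesis is testable at the geometric mean of the parametric rate and the minimax rate of estimation.

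## 1. Introduction

The difficulty of testing a simple hypothesis depends on the set of possible signals and on the position of the hypothesis in that set. Ermakov [8] studied bounded convex sets $U$ with the hypothesis at an internal point. He related the existence of uniformly consistent tests against approaching alternatives to compactness of $U$, and argued that all internal points have the same rate of distinguishability. This leaves aside the remaining points of $U$.

Such points have been studied for special sets. For a Sobolev ellipsoid of smoothness $s$, Wei and Wainwright [13] found hypotheses, depending on the noise level, at which Ingster's rate $\varepsilon^{4s/(4s+1)}$ improves to $\varepsilon^{8s/(8s+1)}$. Wei, Wainwright and Guntuboyina [14] treated the apex of a convex cone. Balakrishnan and Wasserman [1] described how the rate depends on the hypothesis for Lipschitz densities. The results of Li and Neykov [12] and of Jia and Polyanskiy [10] concern the center of an orthosymmetric set. We know of no result on the easiest hypothesis of a general convex set.

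We determine the rate that can be guaranteed for such a hypothesis. No symmetry, basis or smoothness of the boundary is assumed. At a given noise level, we take a point where a least squares estimator has the largest expected residual. To serve all noise levels with one point, we maximize a weighted sum of expected residuals. Their gradients turn out to be almost orthogonal, which produces a factor $\log^{1/4}(1/\varepsilon)$. For estimation rates slower than $\varepsilon^{1/2}$ this factor is exact. In the other cases we show that a power of the logarithm is necessary, but we do not find the best power.

Below, $c$ and $C$ are positive constants that do not depend on the noise level, and $B_\rho(u)$ is the closed ball with center $u$ and radius $\rho$.

## 2. Rates of distinguishability

### 2.1. Signal in Gaussian white noise

Let $U$ be a nonempty closed bounded convex set in a real Hilbert space $\mathbb H$, for instance $\mathbb L_2(0,1)$. We observe
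$$Y=f+\varepsilon Z,\qquad f\in U,$$
where $Z$ is Gaussian white noise. For $u\in U$ we test
$$H_0: f=u\qquad\text{versus}\qquad H_1: f\in U\setminus B_\rho(u).$$
The *error* of a test is its type I error probability plus the supremum of its type II error probabilities. Let $r_u(\varepsilon)$ be the infimum of the radii $\rho$ for which some test has error at most $1/2$. Put
$$R(\varepsilon)=\inf_{\hat f}\sup_{f\in U}\mathbf E_f\|\hat f-f\|.$$

One can always add noise, and $u+t(U-u)\subset U$ for $0<t\le1$. Hence
$$t\,r_u(\varepsilon)\le r_u(t\varepsilon)\le r_u(\varepsilon),\qquad tR(\varepsilon)\le R(t\varepsilon)\le R(\varepsilon).\tag{2.1}$$
An observation at level $\varepsilon/\sqrt k$ splits into $k$ independent observations at level $\varepsilon$. Averaging a test over them and using (2.1), we see that replacing $1/2$ by another number in $(0,1)$ changes $r_u$ by at most a constant factor. Thus $r_u$ is a rate of distinguishability in the sense of [8].

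As in [8], a point $u\in U$ is *internal* if for each $v\in U$ there is $\lambda<0$ with $u+\lambda(v-u)\in U$. If $0$ is internal, then $r_u\le Cr_0$ for all $u\in U$ (Lemma 3.1).

**Theorem 2.1.** *There is an absolute constant $C$ such that, for any $\varepsilon>0$ and $u_0\in U$, some $u\in U$ satisfies*
$$\|u-u_0\|\le C\,(R(\varepsilon)+\varepsilon),\qquad r_u(\varepsilon)\le C\sqrt{\varepsilon\,(R(\varepsilon)+\varepsilon)}.$$

This hypothesis depends on $\varepsilon$. The main theorem provides one that does not. Let $a,b\in(0,1)$ be related by
$$b=\frac a{2-a},\qquad\text{so that}\qquad \frac{1+b}2=\frac1{2-a}>\max\Big\{a,\frac12\Big\}.$$
We use two conditions.

**(A)** $R(\varepsilon)=O(\varepsilon^b)$ as $\varepsilon\to0$.

**(B)** The point $0$ is internal and $r_0(\varepsilon)=O(\varepsilon^a)$ as $\varepsilon\to0$.

Put $\kappa=1/4$ if $b\ne1/2$, and $\kappa=1/2$ if $b=1/2$.

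**Theorem 2.2.** *Assume (A) or (B). Then for every $u$ in a dense subset of $U$,*
$$r_u(\varepsilon)=O\big(\varepsilon^{(1+b)/2}\log^{\kappa}(1/\varepsilon)\big)\qquad\text{as }\varepsilon\to0.$$

**Theorem 2.3.** *There are symmetric compact convex sets $U$ with the following properties.*

*i. Conditions (A) and (B) hold, and $r_u(\varepsilon)\ge c\,\varepsilon^{(1+b)/2}$ for all $u\in U$ and $\varepsilon\le1$.*

*ii. Conditions (A) and (B) hold, and, with $\tau=(1-b)/4$,*
$$\limsup_{\varepsilon\to0}\frac{r_u(\varepsilon)}{\varepsilon^{(1+b)/2}\log^{\tau}(1/\varepsilon)}>0\qquad\text{for every }u\in U.\tag{2.2}$$

*iii. For $b<1/2$: condition (A) holds, and (2.2) holds with $\tau=1/4$.*

So Theorem 2.1 is sharp in order, and fixing the hypothesis can cost a power of the logarithm. Under (A) with $b<1/2$, Theorem 2.2 is sharp up to a constant.

A typical hypothesis, in the sense of Baire category, has no power rate at all.

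**Theorem 2.4.** *Let $0$ be internal and $r_0(\varepsilon)\asymp\varepsilon^a$. Then for every $u$ in a dense $G_\delta$ subset of $U$,*
$$\liminf_{\varepsilon\to0}\frac{\log r_u(\varepsilon)}{\log\varepsilon}=a,\qquad \limsup_{\varepsilon\to0}\frac{\log r_u(\varepsilon)}{\log\varepsilon}\ge\frac1{2-a}.$$

**Remark 2.1.** The endpoint $a=0$ is elementary and needs no compactness. By Edelstein's theorem [7], some $x\in\mathbb H$ has a farthest point $u$ in $U$. Then $\|f-u\|^2\le2\langle x-u,f-u\rangle$ on $U$, and a linear test gives $r_u(\varepsilon)=O(\sqrt\varepsilon)$.

**Remark 2.2.** Closedness matters, also for the compactness criterion of [8]. Take orthonormal $e_0,e_1,\dots$ and the set of finite sums $f=\sum_{k\ge1}x_k(e_0+e_k)$ with $\sum(x_k^++kx_k^-)\le1$. It is bounded and convex, $0$ is internal, and it is not relatively compact. Yet $\|f\|\le4\sum_{k=0}^m|\langle f,e_k\rangle|+4/m$ for every $m\ge1$, so $r_0(\varepsilon)\to0$.

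### 2.2. Densities and intensities of Poisson processes

Let $\nu$ be a finite measure and $\mathbb H=\mathbb L_2(\nu)$. Let $U$ be a closed bounded convex set of functions $f\ge-1$. In the Poisson model we observe $n$ independent Poisson processes with mean measure $(1+f)\,d\nu$. In the density model $\nu$ is a probability measure, $\int f\,d\nu=0$ on $U$, and we observe $n$ independent variables with density $1+f$. Define $r_{u,n}$ in the same way as $r_u(\varepsilon)$.

**Theorem 2.5.** *In either model, let $0$ be internal and $r_{0,n}=O(n^{-a/2})$. Then for every $u$ in a dense subset of $U$,*
$$r_{u,n}=O\big(n^{-1/(4-2a)}\log^\kappa n\big).$$
*For every $a\in(0,1)$ there is a set $U\subset\mathbb L_2(0,1)$ satisfying these assumptions for which $\inf_{u\in U}r_{u,n}\ge c\,n^{-1/(4-2a)}$.*

## 3. Proofs of Theorems 2.1 and 2.2

Let $N(A,s)$ be the least number of balls of radius $s$, centered in $A$, that cover $A$. We use the Gaussian Poincaré inequality $\operatorname{Var}F(Z)\le\mathbf E\|\nabla F(Z)\|^2$ for Lipschitz $F$, and Dudley's bound
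$$\mathbf E\sup_{w\in A}\langle w,Z\rangle\le C\int_0^{\operatorname{diam}A}\sqrt{\log N(A,s)}\,ds.$$
Both are needed only in finite dimension; see [5].

Lower bounds use Ingster's method [9]. For a random $h$ with independent copy $h'$, the $\chi^2$-divergence of the mixture of the laws $\mathbf P_{u+h}$ from $\mathbf P_u$ satisfies
$$1+\chi^2=\mathbf E\exp(\langle h,h'\rangle/\varepsilon^2).\tag{3.1}$$
Their total variation distance is at most $\frac12\sqrt{\chi^2}$. So $\chi^2<1$ excludes a test with error at most $1/2$. We also use
$$\operatorname{TV}(\mathbf P_u,\mathbf P_v)<1/5\qquad\text{if }\|u-v\|\le\varepsilon/2.\tag{3.2}$$

### 3.1. Entropy

**Lemma 3.1.** *If $0$ is internal, then $U-U\subset\Lambda U$ for some $\Lambda\ge1$, and $r_u\le\Lambda r_0$ for all $u\in U$.*

*Proof.* Suppose that for each $k\ge1$ there is $v_k\in U$ with $-4^{-k}v_k\notin U$. The points $v=\sum2^{-k}v_k$ and $v-2^{-k}v_k$ lie in $U$, and $-\mu v\in U$ for some $\mu>0$. Hence
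$$-\frac{\mu2^{-k}}{1+\mu}v_k=\frac{-\mu v}{1+\mu}+\frac{\mu}{1+\mu}(v-2^{-k}v_k)\in U.$$
Since $0\in U$, this is a contradiction for large $k$.

Thus $-\lambda U\subset U$ for some $\lambda>0$, and we take $\Lambda=1+1/\lambda$. Finally, $U-u\subset\Lambda U$ gives $r_u(\varepsilon)\le\Lambda r_0(\varepsilon/\Lambda)\le\Lambda r_0(\varepsilon)$. ∎

A set is *$\delta$-separated* if its points are more than $\delta$ apart. Call $(\delta,\sigma)$ *resolvable* if, for every finite $\delta$-separated $Q\subset U$, some randomized rule at noise level $\sigma$ identifies each $w\in Q$ with probability at least $1/2$. In that case
$$\sum_{w\in Q}\exp(-\|w-x\|^2/\sigma^2)\le4\qquad\text{for all }x\in\mathbb H.\tag{3.3}$$
Indeed, let $\varphi_w(Y)$ be the probability of answering $w$. The Cauchy–Schwarz inequality gives $\frac14\le(\mathbf E_w\varphi_w)^2\le e^{\|w-x\|^2/\sigma^2}\mathbf E_x\varphi_w$, and $\sum_w\varphi_w=1$.

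Any pair with $\delta>4R(\sigma)$ is resolvable: round an estimator to $Q$ and use Markov's inequality.

The next lemma is auxiliary. For orthosymmetric sets, its case (B) corresponds to the comparison of testing and estimation proved, up to logarithms, in [10]. We use the familiar exchangeability of the parameter and a draw from its posterior.

**Lemma 3.2.** *Under (A) or (B), $\log N(U,s)\le Cs^{2-2/b}$ for all $s>0$. In particular, $U$ is compact.*

*Proof.* We first show that $(C\sigma^b,\sigma)$ is resolvable for small $\sigma$. Under (A) this was just noted. Under (B) it suffices to prove that
$$\delta=2\Lambda\rho,\qquad\sigma=\varepsilon^2/(6\rho)$$
form a resolvable pair whenever $\rho>r_0(\varepsilon)$, and then to take $\rho=C\varepsilon^a$.

Fix a prior on a finite $\delta$-separated set $Q$, and work in the span of $Q$. Draw $f$ from the prior, put $Y=f+\sigma Z$, and draw $f'$ from the posterior given $Y$. Then $Y=f'+\sigma Z'$, where $Z'$ is also standard Gaussian. The vector
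$$h=(f-f')/\Lambda=\sigma(Z'-Z)/\Lambda$$
is symmetric and lies in $U$. By Cauchy–Schwarz, $\mathbf E\cosh\langle g,h\rangle\le\exp(2\sigma^2\|g\|^2)$ for all $g$.

Suppose that $\mathbf P(h\ne0)>1/2$. On this event $\|h\|>2\rho$. Let $\tilde h$ have the conditional law of $2\rho h/\|h\|$. It is symmetric, lies in $U\setminus B_\rho(0)$, and satisfies
$$\mathbf E\cosh\langle g,\tilde h\rangle-1\le2\big(e^{2\sigma^2\|g\|^2}-1\big).$$
By (3.1), the corresponding mixture has $\chi^2\le2(e^{2/9}-1)<1$. This contradicts $\rho>r_0(\varepsilon)$.

So the rule $f'$ errs with probability at most $1/2$, whatever the prior. The minimax theorem for finite parameter and decision sets gives resolvability.

Now let $\delta=C\sigma^b$. By (3.3), a $\delta$-separated subset of $U\cap B_{2\delta}(x)$ has at most $4e^{4\delta^2/\sigma^2}$ points. Thus, for small $\delta$,
$$\log N(U,\delta)\le\log N(U,2\delta)+C\delta^{2-2/b}.$$
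These covering numbers are finite by (3.3) and the boundedness of $U$. Summing over dyadic scales completes the proof. ∎

### 3.2. The test

Let $Q$ be a compact subset of a finite-dimensional subspace. Put
$$W(x)=\max_{w\in Q}\{2\varepsilon\langle w-x,Z\rangle-\|w-x\|^2\},\qquad\Phi(x)=-\mathbf EW(x).$$
A maximizer $\hat w(x)$ is the least squares estimator over $Q$ when the signal is $x$. The number $\Phi(x)$ is its expected residual sum of squares, with the energy of the noise subtracted. Such processes are standard in the theory of least squares [3, 6].

Define $W'(x)$ like $W(x)$, with $\frac12\|w-x\|^2$ in place of $\|w-x\|^2$. Then $W'\ge W+\frac12\|\hat w-x\|^2$ and $\mathbf EW(x)\ge-\operatorname{dist}(x,Q)^2$. Therefore
$$-\mathbf EW'(x)\le\Phi(x)\le\operatorname{dist}(x,Q)^2,\qquad \mathbf E\|\hat w(x)-x\|^2\le2\mathbf EW'(x)+2\operatorname{dist}(x,Q)^2.\tag{3.4}$$

**Lemma 3.3.** *Let $u\in U$, $g\in\mathbb H$ and $D\ge\max\{\varepsilon,\|g\|\}$. Suppose that for all $f\in U$ we have $\mathbf E\|\hat w(f)-f\|^2\le D^2$ and*
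$$\Phi(f)-\Phi(u)\le\langle g,f-u\rangle+\tfrac12\|f-u\|^2+\varepsilon D.\tag{3.5}$$
*Then some test of $u$ has error less than $1/6$ for $\rho=20\sqrt{\varepsilon D}$. Moreover, $r_v(\varepsilon)\le21\sqrt{\varepsilon D}$ for all $v\in U\cap B_{\varepsilon/2}(u)$.*

*Proof.* We add a linear term to the generalized likelihood ratio statistic:
$$T=\max_{w\in Q}\{2\langle w-u,Y-u\rangle-\|w-u\|^2\}+\langle g,Y-u\rangle+\Phi(u).$$
If the signal is $f=u+h$, then
$$T=\|h\|^2+W(f)+\Phi(u)+\langle g,h\rangle+\varepsilon\langle2h+g,Z\rangle.$$
The gradient of $W(f)$ in $Z$ is $2\varepsilon(\hat w(f)-f)$ almost everywhere. By (3.5) and the Poincaré inequality,
$$\mathbf E_uT=0,\qquad\mathbf E_fT\ge\tfrac12\|h\|^2-\varepsilon D,\qquad(\operatorname{Var}_fT)^{1/2}\le3\varepsilon D+2\varepsilon\|h\|.\tag{3.6}$$

Reject when $T>10\varepsilon D$, and apply Chebyshev's inequality. The type I error probability is at most $0.09$. If $\|h\|=t\sqrt{\varepsilon D}$ with $t\ge20$, then $\varepsilon\|h\|\le t\varepsilon D$. The type II error probability is then at most
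$$\Big(\frac{3+2t}{t^2/2-11}\Big)^2<0.06.$$
By (3.2), the same test serves every $v\in U\cap B_{\varepsilon/2}(u)$. ∎

### 3.3. Proof of Theorem 2.1

Put $\delta=25R(\varepsilon)+\varepsilon$. By (2.1), $\delta>4R(6\varepsilon)$, so $(\delta,6\varepsilon)$ is resolvable. Let $Q$ be a maximal $\delta$-separated subset of $U$. It is finite by (3.3). For $x\in U$ we have $\operatorname{dist}(x,Q)\le\delta$ and
$$\mathbf E\exp\frac{W'(x)}{8\varepsilon^2}\le\sum_{w\in Q}\exp\Big(-\frac{\|w-x\|^2}{32\varepsilon^2}\Big)\le4.$$
Thus $\mathbf EW'(x)\le12\varepsilon^2$. By (3.4),
$$-12\delta^2\le\Phi(x)\le\delta^2,\qquad\mathbf E\|\hat w(x)-x\|^2\le26\delta^2.$$

Choose $u\in U$ that maximizes $\Phi(x)-\frac12\|x-u_0\|^2$ to within $\varepsilon^2$. Comparison with $x=u_0$ gives $\|u-u_0\|^2\le28\delta^2$. Comparison with $x=f$ gives (3.5) with $g=u-u_0$ and $D=6\delta$. Apply Lemma 3.3. ∎

### 3.4. Proof of Theorem 2.2

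After a translation, $0\in U$. The set $K=2(U-U)$ is symmetric, convex and compact, and $U\subset K/2$. By Lemma 3.2, $\log N(K,s)\le Cs^{2-2/b}$. For $j\ge1$ put
$$\varepsilon_j=2^{-j},\qquad\delta_j=\begin{cases}2^{-bj},&b\ne1/2,\\ \sqrt j\,2^{-j/2},&b=1/2.\end{cases}$$
In both cases $\sum_{j\ge l}\delta_j\le C\delta_l$. Let $Q_j\subset K$ be the convex hull of a $2^{-bj}$-net of $K$ of least cardinality. An index $j$ marks the objects of Subsection 3.2 built from $Q_j$ and $\varepsilon_j$.

*Step 1: size of the residuals.* We claim that for $x\in K$,
$$|\Phi_j(x)|\le C\delta_j^2,\qquad\mathbf E\|\hat w_j(x)-x\|^2\le C\delta_j^2.\tag{3.7}$$
By (3.4) it suffices to show that $\mathbf EW_j'(x)\le C\delta_j^2$.

Let $b\le1/2$. Drop the quadratic term in $W'_j$. The remaining linear function attains its maximum on the net, so Dudley's bound gives
$$\mathbf EW_j'(x)\le C\varepsilon_j\int_0^{\operatorname{diam}K}\max\{s,2^{-bj}\}^{1-1/b}\,ds\le C\delta_j^2.$$

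Let $b>1/2$. Put
$$S=\max\{\langle w-x,Z\rangle:\ w\in\operatorname{conv}(Q_j\cup\{x\}),\ \|w-x\|\le\delta_j\}\ge0.$$
Dudley's bound gives $\mathbf ES\le C\delta_j^{2-1/b}=C\delta_j^2/\varepsilon_j$. Also $\operatorname{Var}S\le\delta_j^2\le\delta_j^4/\varepsilon_j^2$. Contracting $w\in Q_j$ towards $x$ shows that $\langle w-x,Z\rangle\le S(1+\|w-x\|/\delta_j)$. Hence
$$W_j'(x)\le2\varepsilon_jS+2\varepsilon_j^2S^2/\delta_j^2,$$
and (3.7) follows.

*Step 2: almost orthogonality.* The function
$$\Phi_j(x)=\mathbf E\min_{w\in Q_j}\{\|w-x\|^2-2\varepsilon_j\langle w,Z\rangle\}$$
is convex, since a jointly convex function of $(w,x)$ is minimized over a convex set. The minimizer is unique and bounded. So $\Phi_j$ is differentiable, with gradient $2(x-\mathbf E\hat w_j(x))$.

For $u\in U$ put $G_j=\nabla\Phi_j(u)$. Then $G_l\in3K$, so $u\pm G_l/6\in K$. Convexity and (3.7) give
$$\pm\tfrac16\langle G_j,G_l\rangle\le\Phi_j(u\pm G_l/6)-\Phi_j(u)\le C\delta_j^2.$$
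Thus $|\langle G_j/\delta_j,G_l/\delta_l\rangle|\le C\delta_j/\delta_l$. Summing over $j\ge l$, we obtain for every finite set $A$ of indices
$$\Big\|\sum_{j\in A}G_j/\delta_j\Big\|^2\le C|A|.\tag{3.8}$$

*Step 3: choice of the hypothesis.* We use a quadratic perturbation, as in smooth variational principles [4]. Fix $u_0\in U$ and $J\ge1$. Let $u$ maximize
$$\sum_{j\ge J}\frac{\Phi_j(x)}{\delta_j}-\|x-u_0\|^2$$
over $x\in U$. The series converges uniformly by (3.7), so the maximum is attained. Comparison with $u_0$ gives $\|u-u_0\|^2\le C\delta_J$. The points obtained in this way are therefore dense in $U$.

For $f=u+h\in U$, maximality gives
$$\sum_{j\ge J}\frac{\Phi_j(f)-\Phi_j(u)}{\delta_j}\le2\langle u-u_0,h\rangle+\|h\|^2.$$
Fix $i\ge J$ with $\delta_i\le1/2$, and put $I=\lceil2i/b\rceil$. The terms with $j>I$ sum to at least $-C\delta_I\ge-C\varepsilon_i$. For $j\le I$, $j\ne i$, use $\Phi_j(f)-\Phi_j(u)\ge\langle G_j,h\rangle$. We get
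$$\Phi_i(f)-\Phi_i(u)\le\langle g,h\rangle+\tfrac12\|h\|^2+C\varepsilon_i\delta_i,$$
where
$$g=\delta_i\Big(2(u-u_0)-\sum_{J\le j\le I,\ j\ne i}G_j/\delta_j\Big).$$
By (3.8), $\|g\|\le C\delta_i\sqrt i$. Lemma 3.3 applies at level $\varepsilon_i$ with $D=C\delta_i\sqrt i$, and yields
$$r_u(\varepsilon_i)\le C(\varepsilon_i\delta_i)^{1/2}\,i^{1/4}.$$
Intermediate noise levels are covered by (2.1). ∎

## 4. Proofs of Theorems 2.3–2.5

We use a classical bound [9]. If $0\in U$ and $U$ lies within distance $\eta$ of a subspace of dimension $d$, the projection estimator and the chi-squared test give
$$R(\varepsilon)\le\varepsilon\sqrt d+\eta,\qquad r_0(\varepsilon)\le C(\varepsilon d^{1/4}+\eta).\tag{4.1}$$

### 4.1. Proof of Theorem 2.3, part i

Define $s>0$ by $b=2s/(2s+1)$, so that $a=4s/(4s+1)$. Let $\psi_{jl}$, $j\ge0$, $1\le l\le2^j$, be the Haar functions on $(0,1)$. Put $\lambda=(1-2^{-s})/2$ and
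$$U=\Big\{\sum\theta_{jl}\psi_{jl}:\ |\theta_{jl}|\le\lambda2^{-j(s+1/2)}\Big\}.$$
Every $f\in U$ has $|f|\le1/2$ and integral zero. The levels from $j$ on have norm at most $C2^{-js}$, so (4.1) gives (A) and (B).

The lower bound uses a sparse prior, as in [2] and in the treatment of the orthant in [14]. Fix $u\in U$. Take the largest $j$ with $2^{-j(s+1/2)}\ge\varepsilon$, and put $p=\lfloor2^{j/2}\rfloor$. Form $p$ disjoint groups of $p$ indices $l$. Let $\omega$ contain one index from each group, chosen uniformly and independently. Put
$$h=\lambda\varepsilon\sum_{l\in\omega}s_l\psi_{jl},$$
where $s_l=\pm1$ are fixed signs with $s_l\langle u,\psi_{jl}\rangle\le0$.

Then $u+h\in U$ and $\|h\|=\lambda\varepsilon\sqrt p\asymp\varepsilon^{(1+b)/2}$. Also $\langle h,h'\rangle/\varepsilon^2\le|\omega\cap\omega'|/4$, while
$$\mathbf Ee^{|\omega\cap\omega'|/2}=\Big(1+\frac{\sqrt e-1}p\Big)^p\le e^{\sqrt e-1}<2.\tag{4.2}$$
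By (3.1), $\chi^2<1$. Hence $r_u(\varepsilon)\ge\lambda\varepsilon\sqrt p$. ∎

### 4.2. Proof of Theorem 2.3, parts ii and iii

We take a product of convex bodies, one for each scale, and round its corners. At every point, some factor can then be enlarged by a small movement in the others.

*The set.* Fix $q\in(1,1/b)$. Put $k_1=1$, $k_{n+1}=\lceil qk_n\rceil$ and $I_n=\{k:k_n\le k<k_{n+1}\}$. With $\eta=\frac16\sqrt{(q-1)/q}$ we have
$$\eta\sqrt k\le\tfrac16\sqrt{|I_n|}\qquad\text{for }k\in I_n.\tag{4.3}$$
Write $\mathbb H=\bigoplus_k\mathbb R^{d_k}$ and $\delta_k=2^{-bk}$. The dimensions $d_k$, and norms $|\cdot|_k\ge\|\cdot\|$ on the blocks, are chosen below. Put $x_k(f)=(|f_k|_k-\delta_k)_+$ and
$$U=\Big\{f:\ \sum_{k\in I_n}x_k(f)^2\le\delta_{k_{n+1}}^2\ \text{ for all }n\Big\}.$$
This set is closed, symmetric and convex. It is compact, since $|f_k|_k\le2\delta_k$ on $U$.

*Making room in one block.* Fix $u\in U$ and a large $n$. Write $m=|I_n|$ and $\Delta=\delta_{k_{n+1}}$. There is $k\in I_n$ with $x_k(u)\le\Delta/\sqrt m$. Let $\varepsilon\le\sqrt k\,2^{-k}$. Since $bq<1$, we have $m\varepsilon\le\Delta$ for large $n$.

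Contract the blocks $u_l$, $l\in I_n$, radially, so that each $x_l$ is multiplied by $1-\varepsilon/(2\Delta)$. Blocks with $x_l=0$ stay unchanged. The resulting point $v$ satisfies
$$\|v-u\|\le\varepsilon/2,\qquad\sum_{l\in I_n}x_l(v)^2\le\Delta^2-\varepsilon\Delta/2.$$
Increasing $x_k(v)$ by $\varepsilon\sqrt m/6$ increases this sum by at most $\varepsilon\Delta/3+\varepsilon^2m/36\le\varepsilon\Delta/2$.

Put $t^2=\eta\sqrt k\,\varepsilon\delta_k$. By (4.3), $v+h\in U$ for every $h\in\mathbb R^{d_k}$ such that
$$|v_k+h|_k\le\max\{|v_k|_k,\delta_k\}+t^2/\delta_k.\tag{4.4}$$
Suppose that a random $h$ satisfies (4.4), has $\|h\|=t$, and gives $\chi^2\le1/4$ in (3.1). By (3.2), the mixture of the laws $\mathbf P_{v+h}$ is within $1/4+1/5<1/2$ of $\mathbf P_u$ in total variation. Then
$$r_u(\varepsilon)\ge t-\varepsilon/2.\tag{4.5}$$
It remains to choose the blocks, the noise level and $h$.

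*Part ii.* Let $|\cdot|_k=\|\cdot\|$ and $d_k=\lceil4^{(1-b)k}\rceil+1$. The first $k$ blocks have total dimension at most $C4^{(1-b)k}$ and approximate $U$ to within $C2^{-bk}$. So (4.1) gives (A) and (B).

Take $\varepsilon=\sqrt k\,2^{-k}$. Choose $d_k-1$ orthonormal vectors in block $k$, all orthogonal to $v_k$. Let $h$ have independent symmetric coefficients $\pm t/\sqrt{d_k-1}$ along them. Then $\|v_k+h\|^2=\|v_k\|^2+t^2$, which implies (4.4). Also
$$1+\chi^2\le\exp\frac{t^4}{2\varepsilon^4(d_k-1)}\le e^{\eta^2/2}<\frac54.$$
Since $t\asymp\varepsilon^{(1+b)/2}\log^{(1-b)/4}(1/\varepsilon)$, letting $n\to\infty$ in (4.5) proves (2.2).

*Part iii.* Put $t_k^2=\eta\sqrt k\,2^{-k}\delta_k$ and
$$|x|_k=\max\Big\{\|x\|,\ \frac{t_k}{\delta_k}\|x\|_1\Big\},\qquad d_k=4\lceil\exp(4^kt_k^2)\rceil.$$
Take $\varepsilon=2^{-k}$, so that $t=t_k$. Let $h$ have a single nonzero coordinate, placed uniformly at random. Give it modulus $t$ and a sign for which $\langle v_k,h\rangle\le0$. Then
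$$\|v_k+h\|^2\le\|v_k\|^2+t^2,\qquad\|v_k+h\|_1\le\|v_k\|_1+t,$$
which implies (4.4). Also $\chi^2=(e^{t^2/\varepsilon^2}-1)/d_k\le1/4$. Now $t\asymp\varepsilon^{(1+b)/2}\log^{1/4}(1/\varepsilon)$, so (4.5) proves (2.2) with $\tau=1/4$.

It remains to verify (A). The set $\{x:|x|_k\le2\delta_k\}$ lies in an $\ell_1$-ball of radius $2\delta_k^2/t_k$. The expected maximum of $\langle x,Z\rangle$ on it is therefore at most
$$C\frac{\delta_k^2}{t_k}\sqrt{\log d_k}\le C2^{(1-2b)k}.$$
Let $P$ be the projection onto the first $L$ blocks, and let $\hat f$ be the least squares estimator over the product of the first $L$ of these sets. It satisfies $\|\hat f-Pf\|^2\le2\varepsilon\langle\hat f-Pf,Z\rangle$. As $b<1/2$,
$$R(\varepsilon)^2\le C\big(\varepsilon2^{(1-2b)L}+2^{-2bL}\big).$$
Take $2^{-L}\asymp\varepsilon$. ∎

### 4.3. Proof of Theorem 2.4

For $N\ge3$, let $A_N$ and $A_N'$ be the interiors, relative to $U$, of the sets
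$$\{u:\ r_u(\varepsilon)\le\varepsilon^{1/(2-a)}\log(1/\varepsilon)\text{ for some }\varepsilon<1/N\},$$
$$\{u:\ r_u(\varepsilon)\ge\varepsilon^a/\log(1/\varepsilon)\text{ for some }\varepsilon<1/N\}.$$
By the last assertion of Lemma 3.3, $A_N$ contains all points constructed in Subsection 3.4. Hence it is dense.

Let $v\in(1-t)U$ with $0<t<1$, so that $v+tU\subset U$. Let $u\in U\cap B_{\varepsilon/2}(v)$ and $\rho>r_u(\varepsilon)$. By (3.2), a test for $u$ separates $v$ from $(v+tU)\setminus B_{\rho+\varepsilon}(v)$ with error at most $3/4$. Rescaling and the observation after (2.1) give $\rho+\varepsilon\ge ct\,r_0(\varepsilon)$. Taking $\varepsilon$ small shows that $v\in A_N'$. Hence $A'_N$ is dense.

By Baire's theorem, $\bigcap_N(A_N\cap A_N')$ is a dense $G_\delta$ set. On it the upper limit is at least $1/(2-a)$ and the lower limit is at most $a$. By Lemma 3.1, the lower limit is at least $a$ everywhere. ∎

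### 4.4. Proof of Theorem 2.5

In both models, (3.1) is replaced by
$$1+\chi^2\le\mathbf E\exp\Big(n\int\frac{hh'}{1+u}\,d\nu\Big).\tag{4.6}$$
This is an equality for Poisson processes. For densities it follows from $(1+x)^n\le e^{nx}$, $x\ge-1$.

*Lower bound.* Take the set and the prior of Subsection 4.1, with $\varepsilon=n^{-1/2}$. There $hh'\ge0$ and $1+u\ge1/2$, so (4.2) and (4.6) give $\chi^2<1$.

This set satisfies the assumption on $r_{0,n}$. Let $P$ be the projection onto the first $j$ Haar levels. As $1+f$ is bounded, the usual unbiased quadratic estimator of $\|Pf\|^2$ has variance at most $C(2^j/n^2+\|Pf\|^2/n)$. So the second bound in (4.1) remains valid, and $r_{0,n}=O(n^{-a/2})$.

*Upper bound.* The inclusion in Lemma 3.1 gives $-f/\Lambda\ge-1$. Thus $1+f\le M:=1+\Lambda$ on $U$.

Introduce an auxiliary white noise on $\mathbb H$. The proof of Lemma 3.2 used the rate at $0$ only through (3.1). By (4.6) with $u=0$, it applies with $\varepsilon=n^{-1/2}$ and gives the same entropy bound. Subsection 3.4 then supplies a dense set of points $u$. For each of them and all large $i$, it supplies a statistic $T$ satisfying (3.6) with $\varepsilon=\varepsilon_i$ and $D=C\delta_i\sqrt i$.

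We carry $T$ over by the classical correspondence between Gaussian and Poisson exponential vectors; see [11] for the Poisson side. Let $\{X_l\}$ be a Poisson process with mean measure $m(1+f)\,d\nu$, where $m\varepsilon^2\ge M$. For $g\in\mathbb H$ put
$$T_g=\exp\big(\langle g,Y\rangle-\varepsilon^2\|g\|^2/2\big),\qquad S_g=e^{-\int g\,d\nu}\prod_l\big(1+g(X_l)/m\big).$$
Both have mean $e^{\langle g,f\rangle}$, and
$$\mathbf E_fS_gS_{g'}=e^{\langle g+g',f\rangle}e^{A(g,g')},\qquad\mathbf E_fT_gT_{g'}=e^{\langle g+g',f\rangle}e^{A(g,g')+B(g,g')}.$$
Here the kernels
$$A(g,g')=\frac1m\int gg'(1+f)\,d\nu,\qquad B(g,g')=\varepsilon^2\langle g,g'\rangle-A(g,g')$$
are positive semidefinite. By Schur's product theorem, so is the kernel $e^A(e^B-1)$, formed pointwise. Therefore, for every $f\in U$, a finite sum $\sum c_kS_{g_k}$ has the same mean as $\sum c_kT_{g_k}$ and no larger variance.

The statistic $T$ is a Lipschitz function of a finite-dimensional projection of $Y$. Since $U$ is bounded, the laws of this projection are dominated by a constant multiple of $\mathcal N(0,2\varepsilon^2I)$. Exponentials span a dense subspace of $\mathbb L_2$ of this measure. So finite sums $\sum c_kT_{g_k}$ approximate $T$ in $\mathbb L_2(\mathbf P_f)$, uniformly in $f\in U$.

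We obtain Poisson statistics that satisfy (3.6) up to arbitrarily small additive errors. As in Lemma 3.3, they give a test with error less than $1/6$ for $\rho=20\sqrt{\varepsilon D}$.

In the Poisson model take $m=n$. In the density model take $m=n/6$ and use the first $L$ observations, where $L$ is an independent Poisson variable with mean $m$. If $L>n$, accept the hypothesis; this adds at most $1/6$ to the error. In both models, choose the smallest $\varepsilon_i$ with $m\varepsilon_i^2\ge M$. Then $\varepsilon_i\asymp n^{-1/2}$, which gives the stated rate. ∎
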